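# Bandit Convex Optimization with Non-Increasing Weighted Memory: Minimax Regret up to poly(d, log T) Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Bandit Convex Optimization (BCO) with Unbounded Memory, the loss depends on every past decision and only its value is revealed. Cha gives an $O(T^{2/3})$ regret bound for this problem. That paper's real-data experiments use a more specific loss: one function, chosen for the current round, scores every past decision, and the learner sees a weighted sum of the scores.

We determine how far the bound can be improved for such losses. Suppose the weights $w$ are known, non-increasing and sum to one, and an oblivious adversary picks convex scoring functions with values in $[0,1]$ on a $d$-dimensional convex body. Up to $\mathrm{poly}(d,\log T)$ factors, the minimax regret is $\sqrt T/\|w\|_2+\mu$, where $\mu$ is the mean age of a decision under $w$. The upper bound is non-constructive. In fixed dimension, weights proportional to $(k+1)^{-\alpha}$ with $1<\alpha<2$ therefore give regret $\tilde\Theta(T^{\max(1/2,\,2-\alpha)})$. If decisions of different ages may be scored by different functions, the same weights force regret $\tilde\Omega(T^{\alpha/(2\alpha-1)})$, which exceeds $T^{2/3}$.

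**CCS CONCEPTS:** Theory of computation → Online learning theory; Mathematics of computing → Convex optimization.

**KEYWORDS:** Bandits, Memory, Minimax Regret, Lower Bounds

## 1 INTRODUCTION

Many decisions stay in service long after they are made. A recommendation platform may route traffic to every model it has released, giving older models smaller shares. All of these models face today's users, and the platform may see only its total loss for the day. If $x_t$ is the decision of round $t$, this loss has the form

$$f_t=\sum_{k=0}^{t-1}w_k\,\ell_t(x_{t-k}).\tag{1}$$

Cha [6] studies BCO with Unbounded Memory (BCO-UM) by truncating the history, and states an $O(T^{2/3})$ regret bound. Both real-data experiments in [6, Appendix A.2] have the form (1) with $w_k\propto\rho^k$. Assumption 2 of that paper permits much slower decay, since it only asks that each step of aging shrink a decision's influence.

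In this paper, we find the minimax regret of (1) for every known non-increasing weight sequence, for bounded convex $\ell_t$ chosen obliviously. With the weights normalized to sum to one and $\mu=\sum_k(k+1)w_k$, we prove

$$\Omega\!\left(\frac{\sqrt{T/\log T}}{\|w\|_2}+\mu\right)\ \le\ \text{minimax regret}\ \le\ \tilde O\!\left(d^{3/2}\frac{\sqrt T}{\|w\|_2}+d^4\mu\right).$$

Memory thus has two costs, and they add. Averaging blurs the feedback like noise of variance $1/\|w\|_2^2$. Being unable to withdraw old decisions costs about $\mu$ over the whole game. The table gives examples in fixed dimension, up to logarithms, with $H\le T$.

| Weights | $1/\lVert w\rVert_2^2$ | $\mu$ | Minimax regret |
|---|---|---|---|
| $\rho^k$ with $\rho=1-1/H$, or uniform on $H$ lags | $H$ | $H$ | $\sqrt{HT}$ |
| Half on lag 0, half spread over $H$ lags | $1$ | $H$ | $\sqrt T+H$ |
| $(k+1)^{-\alpha}$, $\alpha\ge 3/2$ | $1$ | $O(\sqrt T)$ | $\sqrt T$ |
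| $(k+1)^{-\alpha}$, $1<\alpha<3/2$ | $1$ | $T^{2-\alpha}$ | $T^{2-\alpha}$ |

We also show that it matters that one function scores all past decisions. Without this property, there are instances satisfying all six assumptions of [6] whose minimax exponent is any prescribed number in $(2/3,1)$. The extension of the $T^{2/3}$ bound in [6] beyond geometric discounting uses $\sup_i\|A_i\|<1$. Our instances show that the stated hypothesis, $\|A_i\|<1$ for each $i$, is not enough.

### 1.1 Related work

The unbounded memory framework is due to Kumar et al. [10]. Their full-information bound corresponds to $\sqrt{\mu T}$ here. For $\alpha=3/2$ this is $T^{3/4}$, whereas we obtain $\tilde O(\sqrt T)$ from bandit feedback by using the structure of (1).

The closest bandit results have finitely many arms and finite memory. Cesa-Bianchi et al. [5] obtain $\tilde\Theta(\sqrt{HKT})$ for $K$ arms whose losses are spread adversarially over $H$ rounds. Dekel et al. [8] obtain $\tilde O(\sqrt T)$ for a fixed linear combination of the values $\ell_{t-k}(x_{t-k})$, in which each decision keeps its original score. Without memory, the best upper bound for BCO is $\tilde O(d^{3/2}\sqrt T)$, due to Bakhtiari et al. [2]. Our leading term has the same dependence on $d$.

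We borrow several ideas. The Bayesian route to adversarial bounds follows [3, 11, 13]. Our surrogate losses are relatives of the kernels in [4] and the Gaussian surrogates in [2, 12], and we combine them with outlier removal in the style of Dunagan and Vempala [9]. Lemma 3.7(iii) uses the positivity that underlies Zames–Falb multipliers [15]. Hiding a gap under correlated noise is an idea we take from [7], and our version passes the noise through the memory weights themselves.

## 2 PRELIMINARIES

In each round $t\in[T]$, the learner picks $x_t\in\mathcal X$, then suffers and observes the number $f_t$ in (1). We assume the following:

1. $\mathcal X\subset\mathbb R^d$ is a convex body, and $T\ge16$.
2. The learner knows $T$ and the weights $w_0\ge\dots\ge w_{T-1}\ge0$, which sum to one.
3. The functions $\ell_t:\mathcal X\to[0,1]$ are convex and are fixed before play.

In the notation of [6], the aging operators are $A_i=(w_{i+1}/w_i)I$. We set $w_k=0$ for $k\ge T$ and $\ell_t=0$ for $t>T$. We write $W_m=w_0+\dots+w_{m-1}$ and $L=\ln(dT)$, and we use $C$ for absolute constants. Monotonicity gives $W_m\ge(m/n)W_n$ for $m\le n$.

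**Definition 2.1.** The regret of a learner is $\mathbb E\sum_tf_t-\inf_{x\in\mathcal X}\sum_tW_t\ell_t(x)$. The minimax regret $R_T(w)$ is the infimum over learners of the worst-case regret.

**Definition 2.2.** The *lifetime loss* of round $s$ is $G_s=\sum_kw_k\ell_{s+k}$. It is convex with values in $[0,1]$, and $\sum_tf_t=\sum_sG_s(x_s)$.

By John's theorem, we may assume after an affine map that $B(0,1)\subseteq\mathcal X\subseteq B(0,d)$. Every convex $\ell:\mathcal X\to[0,1]$ is then $T$-Lipschitz on $\mathcal X'=(1-1/T)\mathcal X$. Fix a $T^{-2}$-net $\mathcal N\subset\mathcal X'$ whose size $N$ satisfies $\ln N\le3dL$. Let $x^*$ minimize $\sum_t\ell_t$ over $\mathcal N$.

**Lemma 2.3.** *Call a learner restricted if it plays in $\mathcal X'$ and uses $f_t$ only to draw a bit $b_t$ with mean $f_t$. Suppose that for every finitely supported prior on loss sequences, some restricted learner has $\mathbb E[\sum_sG_s(x_s)-\sum_t\ell_t(x^*)]\le R$. Then $R_T(w)\le R+\mu+1$.*

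*Proof.* Consider two loss sequences that differ by at most $\delta$ on $\mathcal X'$. By coupling the bits, their values of the expectation above differ by $O(T^2\delta)$ for every restricted learner. By Arzelà–Ascoli, a finite set of sequences is $\delta$-dense.

Restricted learners are closed under mixing, so the minimax theorem applies to this finite set. Letting $\delta\to0$ gives learners whose worst-case value is at most $R+o(1)$. Finally, the net costs at most $2$, and dropping the factors $W_t$ costs at most $\sum_t(1-W_t)=\mu-1$. □

Now fix a prior. Given a filtration $(\mathcal F_t)_{t=0}^T$, write $\mathbb E_t$ for conditional expectation and $\pi_t$ for the posterior of $x^*$. Write $\langle\kappa,\ell\rangle=\int\ell\,d\kappa$. Let $\eta(p,p')^2=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$ and $\eta_{s,t}=\eta(\pi_s,\pi_t)$. For stopping times $s\le t$,

$$\mathbb E\,\eta_{s,t}^2\le\mathbb E\,\mathrm{KL}(\pi_t\|\pi_s)=\mathbb E\,\mathrm{Ent}(\pi_s)-\mathbb E\,\mathrm{Ent}(\pi_t).\tag{2}$$

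These quantities therefore sum to at most $\ln N$ over consecutive intervals.

For $\eta=\eta(p,p')$, we have $\|p-p'\|_1\le2\eta$ and $\eta(p\otimes p,p'\otimes p')^2\le2\eta^2$. Expanding $\sqrt{p'}=\sqrt p+(\sqrt{p'}-\sqrt p)$ also gives

$$|\langle p'-p,\varphi\rangle|\le2\eta\sqrt{\langle p,\varphi^2\rangle}+\eta^2\|\varphi\|_\infty,\tag{3}$$

$$\langle p,|\varphi|\rangle\le2\langle p',|\varphi|\rangle+2\eta^2\|\varphi\|_\infty.\tag{4}$$

## 3 ALGORITHM AND REGRET ANALYSIS

Our learner usually minimizes its expected lifetime loss, and sometimes holds a random point for a block of rounds. The difficulty is that such a probe measures present losses but is charged for future ones. We therefore need a probing distribution that works for all convex functions at once. The next lemma, proved in Section 3.3, supplies one.

**Lemma 3.1.** *There is $M=O(dL^2)$, $M\ge1$, with the following property. For every distribution $\nu$ on $\mathcal N$, there are a set $\mathcal C\subseteq\operatorname{supp}\nu$ with $\nu(\mathcal C)\ge1/2$, a distribution $\gamma$ on $\mathcal X'$, and signed measures $\kappa_x\ll\gamma$ of total mass one, for $x\in\mathcal C$, such that:*

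*(a) $\langle\kappa_x,\ell\rangle\le\ell(x)+1/T$ for all convex $\ell:\mathcal X\to[0,1]$;*

*(b) $\sum_{x\in\mathcal C}\nu(x\mid\mathcal C)\langle\kappa_x,\ell\rangle\ge\langle\gamma,\ell\rangle-1/T$ for all such $\ell$;*

*(c) $\|d\kappa_x/d\gamma\|_{L^2(\gamma)}\le M$, and $|\langle\kappa_x,\Delta\rangle|\le M\langle\gamma,\Delta\rangle+1/T$ for all measurable $\Delta:\mathcal X'\to[0,1]$.*

We call $\langle\kappa_x,\ell\rangle$ the *surrogate loss* of $x$. The lemma covers only half of the posterior, so we apply it repeatedly. Each change of surrogates will cost about $\mu$, so we change them only when necessary.

**Definition 3.2.** (Levels) Let $J=\lceil4\ln T\rceil$. We maintain sets $\mathcal N=U_1\supseteq\dots\supseteq U_{J+1}$.

To *rebuild from level $j$* at time $t$, do the following for $i=j,\dots,J$. Set $\nu_i=\pi_t(\cdot\mid U_i)$. Apply Lemma 3.1 to $\nu_i$ to get $\mathcal C_i$, $\gamma_i$ and $(\kappa_x)_{x\in\mathcal C_i}$, and set $U_{i+1}=U_i\setminus\mathcal C_i$. If $\pi_t(U_i)=0$, take $\mathcal C_i=\emptyset$ instead. Points of $U_{J+1}$ receive $\kappa_x=\delta_x$. Levels of posterior mass zero are ignored throughout.

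At time $0$, rebuild from level 1. At each time $t\ge1$, rebuild from the first $j\le J$ with $\|\pi_t(\cdot\mid U_j)-\nu_j\|_1>1/(4M)$, if there is one. Write $\kappa^t_x$ for the resulting measures.

After the update, $\pi_t(\mathcal C_j\mid U_j)\ge1/4$ at every level. Hence $\pi_t(U_{J+1})\le(3/4)^J\le1/T$, and $Z_t=\sum_{j\le J}\pi_t(U_j)$ lies in $[1,4]$. The probing distribution is

$$p_t=\frac1{Z_t}\sum_{j\le J}\pi_t(U_j)\,\gamma_j.$$

---
**Algorithm 1** Bayesian BCO with Weighted Memory

1. **Input:** $\mathcal X$, $T$, $w$, and a finitely supported prior.
2. Choose $n\in[T]$ maximizing $W_n^2/n$. Split the rounds into blocks of length $n$, the last possibly shorter.
3. **for** each block $(\sigma,\sigma']$ **do**
4. &emsp;Compute $\pi_\sigma$, update the levels, and draw $Y\sim p_\sigma$.
5. &emsp;With probability $1/8$, *probe*: play $Y$ throughout the block.
6. &emsp;Otherwise, play $x_s\in\arg\min_{\mathcal X'}\mathbb E_\sigma G_s$ in each round $s$ of the block.
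7. &emsp;Record the bits $b_s$.
8. **end for**
---

Here $\mathcal F_t$ is generated by the coins, points and bits of the blocks *completed* by the end of round $t$. Thus $\mathcal F_t$, $\pi_t$, $\kappa^t$ and $p_t$ are constant for $\sigma\le t<\sigma'$.

### 3.1 Regret Analysis

**Theorem 3.3.** *Under Assumptions 1–3,*

$$R_T(w)\le C\,d^{3/2}L^{9/2}\frac{\sqrt T}{\|w\|_2}+C\,d^4L^{10}\mu.$$

*Proof.* Run Algorithm 1. For $0\le t<T$, define the expected surrogate lifetime loss and the expected surrogate immediate loss,

$$a^t(x)=\langle\kappa_x^t,\mathbb E_tG_{t+1}\rangle,\qquad c^t(x)=\langle\kappa^t_x,\mathbb E_t\ell_{t+1}\rangle.$$

Measure the dispersion of $a^t$ by

$$\mathcal D_t=\sum_{x,y}\pi_t(x)\pi_t(y)\,|a^t(x)-a^t(y)|,\qquad\mathcal D=\sum_{t<T}\mathbb E\,\mathcal D_t.$$

We will establish three inequalities:

$$\sum_{t<T}\mathbb E\big[G_{t+1}(x_{t+1})-\langle\pi_t,a^t\rangle\big]\le-\frac{\mathcal D}{64M}+9,\tag{I}$$

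$$\sum_{t<T}\mathbb E\,\langle\pi_t,a^t-c^t\rangle\le\frac{\mathcal D}{64M}+Cd^4L^{10}\mu,\tag{II}$$

$$\sum_{t<T}\mathbb E\big[\langle\pi_t,c^t\rangle-\ell_{t+1}(x^*)\big]\le Cd^{3/2}L^{9/2}\frac{\sqrt T}{\|w\|_2}.\tag{III}$$

The dispersion cancels when they are added, and Lemma 2.3 gives the theorem. We prove (I) and (III) next, and (II) in Section 3.2. □

**Lemma 3.4.** *Inequality (I) holds.*

*Proof.* Fix $t$. Let $m=\min_{\mathcal X'}\mathbb E_tG_{t+1}$ and $\Delta=\mathbb E_tG_{t+1}-m$. Given $\mathcal F_t$, the current block's coin and point are independent of the losses. Hence

$$\mathbb E_t[G_{t+1}(x_{t+1})]=m+\tfrac18\langle p_t,\Delta\rangle.$$

Each $\kappa_x$ has mass one, so Lemma 3.1(b) applies to $\Delta$. Combining it with (c) and the rebuilding rule gives

$$\sum_{x\in\mathcal C_j}\pi_t(x\mid U_j)\langle\kappa_x,\Delta\rangle\ge\frac{\langle\gamma_j,\Delta\rangle}2-\frac1T-\frac{M\langle\gamma_j,\Delta\rangle+1/T}{4M}\ge\frac{\langle\gamma_j,\Delta\rangle}4-\frac2T.$$

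Multiply by $\pi_t(U_j)$ and sum over $j$. The points of $U_{J+1}$ contribute a nonnegative amount, so

$$\langle\pi_t,a^t\rangle-m\ge\tfrac14\langle p_t,\Delta\rangle-8/T.$$

Part (c) also gives

$$\mathcal D_t\le2\sum_x\pi_t(x)|\langle\kappa_x,\Delta\rangle|\le8M\langle p_t,\Delta\rangle+4/T.$$

Therefore $\mathbb E_t[G_{t+1}(x_{t+1})]\le\langle\pi_t,a^t\rangle-\mathcal D_t/(64M)+9/T$. Sum over $t$. □

**Lemma 3.5.** *Inequality (III) holds.*

*Proof.* Fix a block $I=(\sigma,\sigma']$. Write $\ell_I=\sum_{s\in I}\ell_s$, $p=p_\sigma$ and $\kappa=\kappa^\sigma$. Let $\psi_x=d\kappa_x/dp-1$ for $x\notin U_{J+1}$, and $\psi_x=0$ otherwise. Define

$$\hat\ell(x)=8\cdot\mathbf 1\{\text{probe}\}\,\psi_x(Y)\sum_{m=1}^{|I|}\frac{b_{\sigma+m}}{W_m}.$$

The last sum is at most $\Gamma=n(1+\ln T)/W_n$.

Condition on the losses and on $\mathcal F_\sigma$. During a probe, $b_{\sigma+m}$ has mean $W_m\ell_{\sigma+m}(Y)$ plus a term that does not depend on $Y$. Since $\langle p,\psi_x\rangle=0$, that term drops out. Thus $\hat\ell(x)$ has conditional mean $\langle\kappa_x-p,\ell_I\rangle$ for $x\notin U_{J+1}$.

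By Lemma 3.1(a) and $\pi_\sigma(U_{J+1})\le1/T$, the block's contribution to (III) is at most

$$\mathbb E\big[\langle\pi_\sigma,\hat\ell\rangle-\hat\ell(x^*)\big]+\frac{3|I|}T=\mathbb E\langle\pi_\sigma-\pi_{\sigma'},\hat\ell\rangle+\frac{3|I|}T.$$

For $x\in\mathcal C_j$, we have $p\ge\pi_\sigma(U_j)\gamma_j/4$, so $\langle p,\psi_x^2\rangle\le4M^2/\pi_\sigma(U_j)$. The conditional second moment of $\hat\ell(x)$ is at most $8\Gamma^2\langle p,\psi_x^2\rangle$. It follows that $\mathbb E\langle\pi_\sigma,\hat\ell^2\rangle$ and $\mathbb E\langle\pi_{\sigma'},\hat\ell^2\rangle=\mathbb E\,\hat\ell(x^*)^2$ are both at most $32JM^2\Gamma^2$. By Cauchy–Schwarz,

$$\mathbb E\langle\pi_\sigma-\pi_{\sigma'},\hat\ell\rangle\le\mathbb E\Big[\eta_{\sigma,\sigma'}\sqrt{2\langle\pi_\sigma+\pi_{\sigma'},\hat\ell^2\rangle}\Big]\le12M\Gamma\sqrt{J\,\mathbb E\,\eta_{\sigma,\sigma'}^2}.$$

There are at most $2T/n$ blocks, so (2) bounds the total by

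$$17M(1+\ln T)\sqrt{J\ln N}\cdot\frac{\sqrt{nT}}{W_n}+3.$$

Finally, $w_{m-1}\le W_m/m$, so the choice of $n$ gives

$$\|w\|_2^2\le\sum_{m\le T}\frac{W_m^2}{m^2}\le(1+\ln T)\frac{W_n^2}n.$$

Substituting this and the bounds on $M$, $J$ and $\ln N$ proves (III). □

### 3.2 The Cost of Memory

Inequality (II) holds because the adversary cannot keep revising the learner's forecasts of future losses without creating dispersion, which the learner exploits in (I). We first count the changes of surrogate. Let $s_t=\Pr(\kappa^t_{x^*}\ne\kappa^{t-1}_{x^*})$ and $\Lambda=1+\ln N+\sum_{t=1}^Ts_t$.

**Lemma 3.6.** *We have $\sum_ts_t\le32M^2J\ln N$, and so $\Lambda=O(d^3L^6)$.*

*Proof.* Fix $j$. Let $\tau_0=0\le\tau_1\le\cdots$ be the successive times at which level $j$ is rebuilt for any reason, capped at $T$. Suppose the rebuild at $\tau_{i+1}$ starts from level $j$. The chain rule and Pinsker's inequality give

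$$\mathrm{KL}(\pi_{\tau_{i+1}}\|\pi_{\tau_i})\ge\frac{\pi_{\tau_{i+1}}(U_j)}{32M^2}.$$

This rebuild affects $x^*$ only if $x^*\in U_j$, which has conditional probability $\pi_{\tau_{i+1}}(U_j)$. Sum over $i$ using (2), and then over $j$. □

For a bounded sequence $g=(g_0,g_1,\dots)$, let $Sg=(g_1,g_2,\dots)$ and

$$F(u)=\sum_{k<u}g_k,\qquad P(g)=\sum_uw_uF(u).$$

Then $|P(g)|\le\mu\|g\|_\infty$ and

$$P(Sg)-P(g)=\langle w,g\rangle-g_0.\tag{5}$$

**Lemma 3.7.** *Let $\lambda=1+\ln(8\mu)$. There are numbers $\beta_h\ge0$, for $h\ge1$, with $B_1=\sum_hh\beta_h\le C\mu\lambda^2$ and $B_2=\sum_hh^2\beta_h\le C\mu^2\lambda$, and a positive semidefinite quadratic form $Q$, such that:*

*(i) $P(g)^2\le Q(g)$;*

*(ii) $Q(g)\le B_2\|g\|_\infty^2$;*

*(iii) $Q(g)-Q(Sg)\le2\|g\|_\infty\sum_hh\beta_h\big(|\langle w,g\rangle|+|\langle w,S^hg\rangle|\big)$.*

*Proof.* Let $m$ be the number of weights that are at least $1/(8\mu)$, so $m\le8\mu$. By Markov's inequality, the lags with $k+1\le2\mu$ carry mass at least $1/2$. Those among them with $w_k<1/(8\mu)$ carry at most $1/4$. Hence $W_m\ge1/4$. Define

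$$D_h(k)=F(k+h)-F(k),\qquad Q_h(g)=\sum_kw_kD_h(k)^2,$$

$$\beta_h=\frac{128\mu w_h}h+\frac{22\mu\lambda}{h^2}\mathbf 1\{h<m\},\qquad Q=\sum_h\beta_hQ_h.$$

The bounds on $B_1$ and $B_2$ follow by summing. Part (ii) follows from $|D_h(k)|\le h\|g\|_\infty$.

For (i), average the inequality $|P(g)|\le|F(k)|+\sum_uw_u|F(u)-F(k)|$ over $k<m$ with weights $w_k/W_m$. Using $w_{k+h}\le w_h$ and Cauchy–Schwarz,

$$|P(g)|\le\max_{k<m}|F(k)|+8\sum_{h\ge1}w_h\sum_kw_k|D_h(k)|\le\max_{k<m}|F(k)|+8\Big(\mu\sum_h\frac{w_h}hQ_h\Big)^{1/2}.$$

Fix $k<m$ and let $E=\sum_{0\le i<j\le k}(F(j)-F(i))^2/(j-i)^2$. Let $\bar F_j$ be the mean of $F(0),\dots,F(j-1)$. Then

$$\bar F_{j+1}-\bar F_j=\frac1{j(j+1)}\sum_{i<j}(F(j)-F(i)).$$

Sum over $1\le j\le k$ and apply Cauchy–Schwarz. Since $\sum_{i<j}(j-i)^2\le j(j+1)^2/3$, we get $(\bar F_{k+1}-F(0))^2\le\lambda E/3$. Reversing the order of the points gives the same bound with $F(k)$ in place of $F(0)=0$. As $w_i\ge1/(8\mu)$ for $i<m$,

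$$F(k)^2\le\frac{4\lambda}3E\le\frac{32\mu\lambda}3\sum_{h<m}\frac{Q_h}{h^2}.$$

Squaring the bound on $|P(g)|$ now gives (i).

For (iii), the differences $w_{k-1}-w_k$ are nonnegative and sum to $w_0$. Using $u^2-v^2\le2u(u-v)$,

$$\begin{aligned}Q_h(g)-Q_h(Sg)&=\sum_{k\ge1}(w_{k-1}-w_k)\big(D_h(0)^2-D_h(k)^2\big)\\&\le2D_h(0)\sum_{k\ge1}(w_{k-1}-w_k)\big(D_h(0)-D_h(k)\big)\\&=2D_h(0)\sum_{k\ge0}w_k(g_k-g_{k+h}).\end{aligned}$$

Multiply by $\beta_h$ and sum. □

**Lemma 3.8.** *Inequality (II) holds.*

*Proof.* Define forecast sequences after and before the update of the levels at time $t$:

$$g^t_k(x)=\langle\kappa^t_x,\mathbb E_t\ell_{t+1+k}\rangle,\qquad\tilde g^t_k(x)=\langle\kappa^{t-1}_x,\mathbb E_t\ell_{t+1+k}\rangle.$$

Both are bounded by $M$, and $g^T=0$. The revision $\xi^t=\tilde g^t-Sg^{t-1}$ satisfies $\mathbb E_{t-1}\xi^t=0$.

Write $Q[g]$ for the function $(x,y)\mapsto Q(g(x)-g(y))$. Let $\Pi_t=\pi_t\otimes\pi_t$ and $\eta_t=\eta_{t-1,t}$, and put

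$$q_t=\langle\Pi_{t-1},Q[\xi^t]\rangle,\qquad V=\sum_{t=1}^T\mathbb E\,q_t.$$

*Step 1: bounding (II) by $V$.* By (5), $a^t-c^t=P(Sg^t)-P(g^t)$. After reindexing, the left side of (II) is at most

$$M\mu+\sum_{t=1}^T\mathbb E\big[\langle\pi_{t-1},P(Sg^{t-1})\rangle-\langle\pi_t,P(g^t)\rangle\big].$$

Replacing $g^t$ by $\tilde g^t$ costs at most $2M\mu s_t$. Since $\pi_t$ is a martingale and $\xi^t$ is centered, the summand then equals $\mathbb E\langle\pi_{t-1}-\pi_t,P(\xi^t)\rangle$.

Apply (3) to $\varphi=P(\xi^t)-\langle\pi_{t-1},P(\xi^t)\rangle$. We have $\|\varphi\|_\infty\le4M\mu$, and Lemma 3.7(i) gives $\langle\pi_{t-1},\varphi^2\rangle\le q_t$. By (2) and Cauchy–Schwarz,

$$\sum_{t<T}\mathbb E\langle\pi_t,a^t-c^t\rangle\le2\sqrt{V\ln N}+4M\mu\Lambda.\tag{6}$$

*Step 2: bounding $V$ by the decrease of $Q$ under shifts.* Let $\bar Q=4M^2B_2$. By Lemma 3.7(ii), it bounds $Q[g^t]$, $Q[\tilde g^t]$ and $Q[Sg^t]$. Put $\varphi_t=Q[\tilde g^t]-Q[Sg^{t-1}]$.

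Because $\xi^t$ is centered, $\mathbb E\,q_t=\mathbb E\langle\Pi_{t-1},\varphi_t\rangle$. Because $\sqrt Q$ is a seminorm, $\varphi_t^2\le4\bar Q\,Q[\xi^t]$. So (3) gives

$$\langle\Pi_{t-1}-\Pi_t,\varphi_t\rangle\le4\eta_t\sqrt{2\bar Qq_t}+2\bar Q\eta_t^2\le\tfrac12q_t+18\bar Q\eta_t^2.$$

Next, $\mathbb E_{t-1}\Pi_t-\Pi_{t-1}=\mathbb E_{t-1}(\pi_t-\pi_{t-1})^{\otimes2}$ has $\ell_1$ norm at most $4\,\mathbb E_{t-1}\eta_t^2$. Consequently,

$$\mathbb E\langle\Pi_t,\varphi_t\rangle\le\mathbb E\langle\Pi_t,Q[g^t]\rangle+2\bar Qs_t-\mathbb E\langle\Pi_{t-1},Q[Sg^{t-1}]\rangle+4\bar Q\,\mathbb E\,\eta_t^2.$$

Sum over $t$, using $g^T=0$ and $Q\ge0$, to get

$$V\le2\sum_{t<T}\mathbb E\big\langle\Pi_t,Q[g^t]-Q[Sg^t]\big\rangle+44\bar Q\Lambda.\tag{7}$$

*Step 3: bounding the decrease by the dispersion.* We have $\langle w,S^hg^t(x)\rangle=\langle\kappa^t_x,\mathbb E_tG_{t+h+1}\rangle$, which vanishes if $t+h\ge T$. For $t+h<T$, let

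$$\varphi(x,y)=|\langle\kappa^t_x-\kappa^t_y,\mathbb E_{t+h}G_{t+h+1}\rangle|\le2M.$$

This equals $|a^{t+h}(x)-a^{t+h}(y)|$ unless $\kappa_x$ or $\kappa_y$ changes during $(t,t+h]$. Jensen's inequality and (4) give

$$\begin{aligned}\mathbb E\sum_{x,y}\Pi_t(x,y)\,\big|\langle w,S^h(g^t(x)-g^t(y))\rangle\big|&\le\mathbb E\langle\Pi_t,\varphi\rangle\\&\le2\,\mathbb E\,\mathcal D_{t+h}+8M\sum_{t<u\le t+h}s_u+8M\,\mathbb E\,\eta_{t,t+h}^2.\end{aligned}$$

By (2), the sum over $t$ is at most $2\mathcal D+8Mh\Lambda$. Inserting Lemma 3.7(iii) into (7) now yields

$$V\le8M\sum_hh\beta_h(3\mathcal D+8Mh\Lambda)+44\bar Q\Lambda=24MB_1\mathcal D+240M^2B_2\Lambda.$$

For any $\theta>0$, the right side of (6) is therefore at most

$$\theta\mathcal D+\frac{24MB_1\ln N}\theta+31M\sqrt{B_2}\,\Lambda+4M\mu\Lambda.$$

Take $\theta=1/(64M)$, and use Lemma 3.6 and $\lambda=O(L)$. □

### 3.3 Constructing the Surrogates

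The surrogate loss of $x$ is essentially an average of tangent planes evaluated at $x$. We tilt the point of tangency toward $x$ so that the slopes cancel when $x$ is averaged out.

*Proof of Lemma 3.1.* Let $K$ be a large absolute constant, and set

$$\varepsilon=(dT)^{-K},\qquad R^2=2d\ln(1+d^2/\varepsilon^2),\qquad r=R\sqrt{KL}.$$

*Removing outliers.* For a set $\mathcal C$, let $z$ be the mean of $\nu(\cdot\mid\mathcal C)$ and let

$$\Xi=\varepsilon^2I+\sum_{x\in\mathcal C}\nu(x)(x-z)(x-z)^\top.$$

Start from $\mathcal C=\operatorname{supp}\nu$. While some $x\in\mathcal C$ has $(x-z)^\top\Xi^{-1}(x-z)>R^2$, delete it and recompute $z$ and $\Xi$.

Recentering can only decrease $\Xi$, so each deletion lowers $\ln\det\Xi$ by at least $\nu(x)R^2$. Since $\varepsilon^2I\preceq\Xi\preceq(\varepsilon^2+d^2)I$ throughout, the deleted mass is at most $1/2$.

*The measures.* Let $\Sigma=\Xi/\nu(\mathcal C)$ and $y_x=\Sigma^{-1/2}(x-z)$, so that $|y_x|\le R$ on $\mathcal C$. For $v\sim N(0,I_d)$, define

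$$u=z+\Sigma^{1/2}v/r,\qquad h_x=1+\langle v,y_x\rangle/r,$$

$$k_x=h_x\big(1+r\langle v,y_x\rangle+d-|v|^2\big)-|y_x|^2+\langle v,y_x\rangle/r.$$

We have $x-u=\Sigma^{1/2}(ry_x-v)/r$. Gaussian integration by parts with the vector field $h_x(ry_x-v)$ shows that, for every Lipschitz $\phi$ on $\mathbb R^d$,

$$\mathbb E[k_x\phi(u)]=\mathbb E\big[h_x\big(\phi(u)+\langle\nabla\phi(u),x-u\rangle\big)\big].\tag{8}$$

In particular, $\mathbb E\,k_x=\mathbb E\,h_x=1$. Let $u'$ be the projection of $u$ onto $\mathcal X'$. Let $\gamma$ be the law of $u'$, and define $\kappa_x$ by $\langle\kappa_x,\phi\rangle=\mathbb E[k_x\phi(u')]$.

*Part (c).* Gaussian moment bounds give $\|k_x\|_{L^2}\le Cr^2$. Set $M=\max(C,8)\,r^2=O(K^2dL^2)$. Since $d\kappa_x/d\gamma=\mathbb E[k_x\mid u']$, the first claim follows.

If $|\langle v,y_x\rangle|\le r$ and $|v|\le r$, then $|k_x|\le8r^2\le M$. These conditions fail with probability at most $2(d+1)(dT)^{-K/2}$. By Cauchy–Schwarz, the second claim holds with error $M\sqrt{2(d+1)}\,(dT)^{-K/4}$.

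*The point $u$ is nearly feasible.* Let $\mathbb E_x$ denote averaging over $\nu(\cdot\mid\mathcal C)$. Then $\mathbb E_xh_x=1$, and

$$e:=\mathbb E_x[h_x(x-u)]=-\frac{\varepsilon^2}{\nu(\mathcal C)\,r}\Sigma^{-1/2}v,\qquad|e|\le2\varepsilon|v|.$$

Write $h_x=h_x^+-h_x^-$ for the positive and negative parts. The point $\mathbb E_x[h_x^+x]/\mathbb E_xh_x^+$ lies in $\mathcal X'$, and $\mathbb E_xh^+_x\ge1$. Hence

$$|u-u'|\le|e|+\mathbb E_x\big[h_x^-|x-u|\big].$$

We have $\Pr(h_x<0)\le(dT)^{-K/2}$ and $|x-u|\le2d(1+|v|)$. By Hölder's inequality, each of $|e|$, $h_x^-|x-u|$ and $|u-u'|$ has $L^2$ norm at most $\iota=Cd^{3/2}(dT)^{-K/8}$.

*Parts (a) and (b).* Take $\phi(u)=\min_{y\in\mathcal X'}\{\ell(y)+T|u-y|\}$. This function is convex and $T$-Lipschitz, and it agrees with $\ell$ on $\mathcal X'$. The left side of (8) is within $TM\iota$ of $\langle\kappa_x,\ell\rangle$.

The tangent value in (8) lies between $\ell(x)-2T|x-u|$ and $\ell(x)$. So the right side of (8) is at most $\ell(x)+2T\iota$, which gives (a) with error $(M+2)T\iota$.

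Averaged over $x$, the right side of (8) equals $\mathbb E[\phi(u)+\langle\nabla\phi(u),e\rangle]$. This is at least $\langle\gamma,\ell\rangle-2T\iota$, which gives (b) with the same error.

Since $dT\ge16$, a sufficiently large absolute $K$ makes every error at most $1/T$. □

## 4 LOWER BOUNDS

We now show that both terms of Theorem 3.3 are necessary for every weight sequence. Throughout, $\phi$ is an affine map from $\mathcal X$ onto $[-1,1]$, and $\chi$ is a uniform random sign.

**Theorem 4.1.** *Under Assumptions 1–3, even for affine $\ell_t$,*

$$R_T(w)\ge\max\left\{\frac{\sqrt T}{512\,\|w\|_2\sqrt{\ln T}},\ \frac{\mu-1}4\right\}.$$

*Proof.* For the second term, let $\ell_t=0$ for $t\le T/2$ and $\ell_t=(1+\chi\phi)/2$ afterward. The best fixed decision has zero loss. Decisions in the first half are independent of $\chi$, so the expected regret is at least $\frac12\sum_kw_k\min(k,T-k)$.

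For every $m\le T$, we have $\sum_{k<m}\min(k,T-k)\ge\lfloor m^2/4\rfloor\ge\frac12\sum_{k<m}k$. A non-increasing $w$ is a mixture of uniform distributions on initial segments. The regret is therefore at least $\frac14\sum_kkw_k=(\mu-1)/4$.

For the first term, apply the following lemma with $v=w$ and $\epsilon=1/(64\|w\|_2\sqrt{T\ln T})$. This $\epsilon$ is at most $1/4$ because $\|w\|_2\ge T^{-1/2}$. □

**Lemma 4.2.** *Let $v$ be a non-increasing probability vector on $\{0,\dots,T-1\}$. Suppose that $0<\epsilon\le1/(64\|v\|_2\sqrt{T\ln T})$ and that $\epsilon v_k\le w_k/4$ for all $k$. Then there are random oblivious losses*

$$f_t=\sum_{k<t}w_k\,\ell_{t,k}(x_{t-k}),\tag{9}$$

*with each $\ell_{t,k}:\mathcal X\to[0,1]$ affine, on which every learner has expected regret at least $\epsilon T/8$. If $v=w$, these losses have the form (1).*

*Proof.* Let $\zeta_1,\dots,\zeta_T$ be independent centered Gaussians with standard deviation $\varsigma=1/(16\|v\|_2\sqrt{\ln T})$. Put $Z_t=\sum_{k<t}v_k\zeta_{t-k}$, and let $\bar Z_t$ be $Z_t$ clipped to $[-1/8,1/8]$.

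Use zero losses for $t\le T/2$. For $t>T/2$ and $w_k>0$, set

$$\ell_{t,k}(x)=\frac12+\frac{\bar Z_t}{W_t}+\chi\epsilon\frac{v_k}{w_k}\phi(x).$$

Since $W_t\ge1/2$, these functions take values in $[0,1]$. Each $Z_t$ has variance at most $1/(256\ln T)$. So clipping occurs in some round with probability at most $2/T\le1/8$.

Without clipping, the feedback in the second half is

$$f_t=\frac{W_t}2+\sum_{k<t}v_k\,o_{t-k},\qquad o_s=\chi\epsilon\phi(x_s)+\zeta_s.$$

Thus the learner learns no more than it would from seeing $o_s$ in each round $s$. The laws of those observations under $\chi=1$ and $\chi=-1$ have KL divergence at most $2T\epsilon^2/\varsigma^2\le1/8$.

By Pinsker's inequality, $\mathbb E[\chi\phi(x_s)]\ge-1/4$ for every $s$. Restoring the clipping changes this expectation by at most $1/4$. The expected regret is therefore

$$\epsilon\sum_{t>T/2}\sum_{k<t}v_k\,\mathbb E[1+\chi\phi(x_{t-k})]\ge\epsilon\cdot\frac T2\cdot\frac12\cdot\frac12.\qquad\square$$

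### 4.1 Beyond a Shared Scoring Function

We return to the general BCO-UM problem of [6]. The history is updated by $h_t=Ah_{t-1}+(x_t,0,\dots)$, where $A(y_0,y_1,\dots)=(0,A_0y_0,A_1y_1,\dots)$, and it carries the Euclidean norm. The loss is $f_t(h_t)$, and regret is measured against the best constant sequence of decisions.

**Theorem 4.3.** *Fix $\alpha\in(1,2)$. Let $\mathcal X=[-1,1]$ and $A_i=\big(\frac{i+1}{i+2}\big)^{\alpha-1/2}<1$. Consider oblivious, convex, 1-Lipschitz $f_t$ with values in $[0,1]$ on reachable histories. The minimax regret is $\tilde\Theta(T^{\alpha/(2\alpha-1)})$, with constants depending on $\alpha$. The lower bound already holds for losses of the form (9) with $w_k\propto(k+1)^{-\alpha}$.*

*Proof.* Let $n=\lceil T^{1/(2\alpha-1)}\rceil$. Coordinate $k$ of $h_t$ is $(k+1)^{1/2-\alpha}x_{t-k}$.

For the lower bound, take $w_k=w_0(k+1)^{-\alpha}$. Since $\alpha>1$, the normalizing constant $w_0$ is bounded below in terms of $\alpha$. Apply Lemma 4.2 with $v$ uniform on $n$ lags and

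$$\epsilon=\min\left\{\frac{w_0n^{1-\alpha}}4,\ \frac{\sqrt n}{64\sqrt{T\ln T}}\right\}.$$

As a function of the history, $f_t$ is affine with gradient norm at most $(\epsilon/n)\,n^{\alpha-1/2}\sqrt n\le1/4$. The regret is at least $\epsilon T/8=\Omega(T^{\alpha/(2\alpha-1)}/\sqrt{\ln T})$.

The upper bound is the batching argument of [1]. We use the algorithm of [2] as the base learner. Against adaptively chosen convex losses with values in $[0,1]$, its regret over $m$ rounds is $d^{3/2}\sqrt m\,\mathrm{polylog}(dm/\delta)$ with probability at least $1-\delta$. Take $\delta=1/T$, hold each of its decisions for $n$ rounds, and report the average loss. Given the past, this average is a convex function of the held decision.

Two histories that agree in their last $j$ decisions are at distance $O(j^{1-\alpha})$. So the reported function is uniformly within $O(n^{1-\alpha})$ of the average loss from having always played that decision. The total regret is $\tilde O(\sqrt{nT})+O(Tn^{1-\alpha})+n$, which has the claimed order. □

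For example, take $\alpha=3/2$. One scoring function per round gives regret $\tilde\Theta(\sqrt T)$. With the same weights, age-dependent affine scoring functions force $\tilde\Omega(T^{3/4})$.

## 5 CONCLUSION

We have characterized, up to $\mathrm{poly}(d,\log T)$ factors, the minimax bandit regret when one bounded convex function per round, chosen obliviously, scores all past decisions with known non-increasing weights. The answer is $\sqrt T/\|w\|_2+\mu$. For a fixed discount factor and dimension, this improves $T^{2/3}$ to $\tilde\Theta(\sqrt T)$. The square-root rate survives power-law decay exactly when $\alpha\ge3/2$. For general losses, requiring each aging operator to be a strict contraction does not guarantee any regret exponent below one.

### 5.1 Future Work

Algorithm 1 takes a prior as input, and the worst-case learner comes from the minimax theorem. Finding an efficient learner with the same guarantee remains open. So does the dependence on $d$, which our lower bounds do not address.

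Monotonicity cannot simply be dropped. A pure delay of $H\le T/2$ rounds has $\|w\|_2=1$ and $\mu=H+1$, yet it forces regret of order $\sqrt{HT}$ even with full information [14]. We also do not know whether our rate can be attained when $w$ is unknown.
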